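\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Root-$n$ prediction in polynomial errors-in-variables models\\
with an arbitrary latent distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate polynomial errors-in-variables (EIV) model with Gaussian errors is
studied. The distribution of the latent covariate is arbitrary and unknown, and the
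error covariance for the predicted subject may differ from the one in the sample.
A necessary and sufficient condition is found for the best predictor to be estimable
at the rate $n^{-1/2}$. For a scalar response and unchanged nondifferential errors,
the condition says that the regression polynomial is hypoelliptic in the sense of
H\"ormander. For one covariate and degree $k\ge2$, it gives a sharp threshold
$\lambda_k\le 2/3$ for the ratio of the new error variance to the old one. The
threshold depends on the degree alone; for example, $\lambda_2=0$, $\lambda_3=1/6$
and $\lambda_4=2/3$. Below the threshold the minimax rate is
$n^{-1/2}\exp\{\Theta((\log n)^{1/k})\}$. A single predictor, built on consistent
estimators of the regression parameters, attains all these rates.
\end{abstract}

\section{Introduction}

We consider structural errors-in-variables (EIV) models, in which a response
$y=g(\xi)+e$ depends on a latent covariate $\xi$, and $x=\xi+\delta$ is recorded in
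place of $\xi$. From $n$ independent copies of $(x,y)$ and the surrogate $x_0$ of a
new subject, one wants to estimate the best \emph{individual} and \emph{mean}
predictors
\begin{equation}\label{best}
\hat y_0=\Ex[y_0\mid x_0],\qquad \hat\eta_0=\Ex[g(\xi_0)\mid x_0].
\end{equation}

The usual advice is to regress $y$ on $x$ \cite[Section~2.6]{CRSC}. Kukush and Senko
\cite{KS} justified it for a polynomial $g$ and Gaussian $\xi$ and $\delta$. In that
case $\hat y_0$ is a polynomial in $x_0$, and ordinary least squares (OLS) estimates
it consistently. They concluded that prediction has no use for consistent estimators
of $g$, unless the errors of the new subject differ from those in the sample.
Normality of $\xi$ is central to their argument. Without it, \eqref{best} is a
nonparametric regression function, because it involves the whole unknown law of $\xi$.

This paper determines when \eqref{best} can nevertheless be estimated at the
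parametric rate $n^{-1/2}$, with no model for the law of $\xi$, and for both unchanged
and changed errors.

Nonparametric prediction is studied in \cite{CDH,DHM,MM}. There the rate $n^{-1/2}$
arises when the new covariate is measured \emph{less} precisely than the sample. If the
new Gaussian error variance is $\lambda<1$ times the old one, Fourier deconvolution
gives only $n^{-\lambda/2}$, up to logarithms; see \cite{BC} for such linear
functionals. The coefficients of a polynomial $g$ are known to be
$\sqrt n$-estimable \cite{CS,T,BT}, but they do not determine \eqref{best}. Prediction
intervals based on a working model for $\xi$ are constructed in \cite{JM}, and minimax
prediction in high-dimensional linear Gaussian models is treated in \cite{DPR}.

Our main result, Theorem~\ref{main}, is a necessary and sufficient condition, valid
for all dimensions, degrees and error covariances: an explicit function $\Gamma$ of a
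\emph{complex} latent covariate must tend to infinity. We then solve this condition in
two cases.

Let the response be scalar and the errors nondifferential and unchanged. Then the rate
$n^{-1/2}$ is attainable if, and only if, the differential operator $g(\partial)$ is
hypoelliptic (Theorem~\ref{hypo}). Thus it is attainable for every polynomial of one
variable, for $\xi_1^2+\xi_2^2$ and for $\xi_1+\xi_2^2$. It is not attainable for
$\xi_1+\xi_2$, $\xi_1\xi_2$ or $\xi_1+\xi_2^3$. A differential operator enters because,
for standard normal errors, the density of $(x,y)$ multiplied by
$e^{(|x|^2+y^2)/2}$ solves $\partial_yu=g(\partial_x)u$, whatever the law of $\xi$.

Next let $\xi$ and $y$ be scalar and $\deg g=k\ge2$. Then the rate $n^{-1/2}$ persists
when the new subject is measured \emph{more} precisely, down to a threshold
$\lambda_k$ determined by the $k$th roots of unity. Below the threshold the minimax
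rate is slower than $n^{-1/2}$ by more than any power of $\log n$, but it is still
$n^{-1/2+o(1)}$ for every $\lambda>0$ (Theorem~\ref{changed}).

Several tools are borrowed. Complex arguments in unbiased estimation of functions of
a normal mean were used by Stefanski \cite{St}. That polynomial relations between
natural parameters produce unbiased estimators of zero goes back to Wijsman \cite{W}
and Kagan and Palamodov \cite{KP}. Lemma~\ref{BAlemma} is a weighted integral formula
of Berndtsson and Andersson \cite{BA}. Balancing worst-case bias against variance is
as in \cite{DL}, and the first step of our lower bound is in the spirit of \cite{vdV}.
The main new step is a choice of the weight in the integral formula that matches
exactly a least favorable latent law (Lemma~\ref{geom}).

Section~\ref{general} proves the criterion. Sections~\ref{same} and~\ref{diff} treat
unchanged and changed errors, respectively, and Section~\ref{concl} concludes.

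Vectors are columns, $|\cdot|$ is the Euclidean norm, and $^T$ is transposition
without conjugation. On $\CC^m$, $d\zeta$ is Lebesgue measure and
$\bar\partial_j=\partial/\partial\bar\zeta_j$. A function is \emph{rapidly decreasing}
if it is $O((1+|\cdot|)^{-N})$ for every $N$. Positive constants $c,C$ may change from
line to line. They may depend on the model and on $x_0$, but not on $n$ or on the
unknown latent law.

\section{Prediction in a multivariate polynomial EIV model}\label{general}

\subsection{Model and main assumptions}

We observe independent copies $v_1,\dots,v_n$ of $v=(x,y)\in\R^D$, $D=m+d$, where
\begin{equation}\label{model}
y=g(\xi)+e,\qquad x=\xi+\delta .
\end{equation}
The assumptions are as follows.
\begin{enumerate}[label={\bf(\roman*)},ref=(\roman*),leftmargin=*]
\item\label{A1} The map $g:\R^m\to\R^d$ is a polynomial of degree at most $k$, where
$k\ge1$ is known.
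\item\label{A2} The vector $(\delta,e)$ is independent of $\xi$ and has the law
$\mathcal N(0,\Sigma)$ with nonsingular $\Sigma$. We put $\Sigma_\delta=\Cov(\delta)$
and $\Sigma_{e\delta}=\Ex e\delta^T$.
\item\label{A3} The covariate $\xi$ takes values in a known closed semialgebraic set
$\Xi\subset\R^m$ with nonempty interior, for instance $\R^m$ or a ball. Its law $G$
belongs to
\[
\cG=\{(1-\varepsilon)G_*+\varepsilon H:\ H\text{ is any law on }\Xi\}.
\]
Here $0<\varepsilon<1$, and $G_*$ is any fixed law on $\Xi$ that is not carried by the
zero set of a nonzero polynomial of degree at most $k$.
\item\label{A4} For the new subject, $y_0=g(\xi_0)+e_0$ and $x_0=\xi_0+\delta_0$. Here
$\xi_0\sim G$ is independent of the centered Gaussian vector $(\delta_0,e_0)$, the
matrix $\Sigma_0=\Cov(\delta_0)$ is nonsingular, and
$\Ex[e_0\mid\delta_0]=K_0\delta_0$.
\end{enumerate}
Our predictors use neither $G_*$ nor $\varepsilon$. The class $\cG$ only specifies
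where convergence is uniform. No density and no moments of $G$ are required.

Write $\|v\|^2=v^T\Sigma^{-1}v$ and $\|x\|_0^2=x^T\Sigma_0^{-1}x$ for real vectors.
Fix $x_0$ and put
\[
\psi(\zeta)=\exp\{-\tfrac12(\zeta-x_0)^T\Sigma_0^{-1}(\zeta-x_0)\},\quad\zeta\in\CC^m,
\qquad M(G)=\frac{\int q\psi\,dG}{\int\psi\,dG}.
\]
By Bayes' formula, $\hat\eta_0=M(G)$ if $q=g$, and $\hat y_0=K_0x_0+M(G)$ if
$q(\xi)=g(\xi)-K_0\xi$. Below $q$ is either of these two polynomials. We suppose that
it is not constant, since otherwise $M$ does not depend on $G$. On $\cG$, the integral
$\int\psi\,dG\le1$ is bounded away from zero, and $M$ is bounded.

We write $X_n=O_\cG(a_n)$ if
$\lim_{C\to\infty}\limsup_n\sup_{G\in\cG}\Prob(|X_n|>Ca_n)=0$. Let $\theta$ consist of
the coefficients of $g$ and the matrices $\Sigma,\Sigma_0,K_0$. The rate $a_n$ is
\emph{attainable at $x_0$} if some estimator of $M(G)$, which is allowed to know
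$\theta$, $G_*$ and $\varepsilon$, has error $O_\cG(a_n)$. Our own predictor needs only
the following.
\begin{enumerate}[label={\bf(\roman*)},ref=(\roman*),leftmargin=*,start=5]
\item\label{A5} An estimator $\hat\theta$, independent of the sample, is given with
$\hat\theta-\theta=O_\cG(n^{-1/2})$.
\end{enumerate}

\begin{remark}\label{pilot}
If the error covariances are known, \ref{A5} is obtained from one half of the data by
weighted adjusted least squares, cf.\ \cite{CS,BT}. Indeed, Gaussian integration by
parts gives
\begin{equation}\label{stein}
\Ex[(x-\Sigma_\delta\nabla)h(x)\mid\xi]=\xi\,\Ex[h(x)\mid\xi].
\end{equation}
For a multi-index $\alpha$, put $h_\alpha=(x-\Sigma_\delta\nabla)^\alpha e^{-|x|^2}$,
and let $\omega(\xi)=\Ex[e^{-|x|^2}\mid\xi]>0$. Given $\xi$, the statistics
$h_\alpha(x)$ and $yh_\alpha(x)-\Sigma_{e\delta}\nabla h_\alpha(x)$ have means
$\xi^\alpha\omega(\xi)$ and $g(\xi)\xi^\alpha\omega(\xi)$, and their second moments are
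bounded in $\xi$. So the normal equations for $g$ with the weight $\omega$ are
estimated with error $O_\cG(n^{-1/2})$. By \ref{A3}, their matrix
$(\int\xi^{\alpha+\alpha'}\omega\,dG)_{|\alpha|,|\alpha'|\le k}$ is positive definite
uniformly on $\cG$.
\end{remark}

\subsection{Complex values of the latent covariate}

For $\zeta\in\CC^m$, let $w=w(\zeta)=(\zeta,g(\zeta))$. The set $V=w(\Xi)$ is closed,
and $\dist(\cdot,V)$ denotes the distance to it in the norm $\|\cdot\|$. The
conditional density of $v$ extends to complex covariates:
\[
p(v\mid\zeta)=c_\Sigma\exp\{-\tfrac12(v-w)^T\Sigma^{-1}(v-w)\},\qquad
|p(v\mid\zeta)|^2=c_\Sigma^2\,e^{\|\im w\|^2-\|v-\re w\|^2},
\]
where $c_\Sigma$ is the normalizing constant. For a finite, possibly complex, measure
$\mu$ on $\Xi$, put
\[
p_\mu(v)=\int p(v\mid\xi)\,d\mu(\xi),\qquad
\bar p(v)=\sup_{\xi\in\Xi}p(v\mid\xi)=c_\Sigma\,e^{-\dist(v,V)^2/2}.
\]
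The criterion is expressed through the functions
\begin{gather}
\Lambda(A)=\max_{v\in\R^D}\bigl\{\tfrac12\dist(v,V)^2-\|v-A\|^2\bigr\},\qquad A\in\R^D,
\label{Lambda}\\
\Gamma(\zeta)=\Gamma_{x_0}(\zeta)=\|\im w\|^2+\Lambda(\re w)
-\|\im\zeta\|_0^2+\|\re\zeta-x_0\|_0^2 .\label{Gamma}
\end{gather}
The last two terms in \eqref{Gamma} add up to $-\log|\psi(\zeta)|^2$.

\begin{lemma}\label{geom}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The maximum in \eqref{Lambda} is attained at a unique point $v(A)$, which is a
Lipschitz function of $A$. Moreover,
\[
\tfrac12\dist(A,V)^2\le\Lambda(A)\le\dist(A,V)^2,\qquad \|v(A)-A\|\le2\dist(A,V).
\]
\item For each $\zeta\in\CC^m$ there is a law $H_\zeta$ on $\Xi$ such that
\[
\int\frac{|p(v\mid\zeta)|^2}{p_{H_\zeta}(v)}\,dv\le|\psi(\zeta)|^2e^{\Gamma(\zeta)}.
\]
\item If $|v-v(\re w(\zeta))|\le r(\zeta):=(1+|\zeta|^2)^{-k}$, then
$|v|\le C(1+|\zeta|)^k$ and
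\[
\frac{|p(v\mid\zeta)|^2}{\bar p(v)}\ge c\,|\psi(\zeta)|^2e^{\Gamma(\zeta)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. The function
$h(v)=\max_{u\in V}(\langle v,u\rangle-\|u\|^2/2)$ is finite and convex. The expression
in braces in \eqref{Lambda} equals $\|A\|^2-\frac12\|v-2A\|^2-h(v)$. Hence the maximizer
is unique and satisfies
\begin{equation}\label{foc}
2A-v(A)\in\partial h(v(A)).
\end{equation}
Monotonicity of the subdifferential gives $\|v(A)-v(A')\|\le2\|A-A'\|$. The remaining
bounds follow by comparing with the value at $v=A$ and using
$\dist(v,V)\le\dist(A,V)+\|v-A\|$.

(b) Let $A=\re w(\zeta)$ and $v_*=v(A)$. The subdifferential $\partial h(v_*)$ is the
convex hull of the points of $V$ nearest to $v_*$. By \eqref{foc}, there is a law
$H_\zeta$ under which $w(\xi)$ is such a nearest point and has mean $2A-v_*$. Jensen's
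inequality gives
\[
-\log\frac{p_{H_\zeta}(v)}{c_\Sigma}\le\frac12\int\|v-w(\xi)\|^2dH_\zeta
=\tfrac12\|v-v_*\|^2+2\langle v-v_*,v_*-A\rangle+\tfrac12\dist(v_*,V)^2 .
\]
Subtracting $\|v-A\|^2$ from the right-hand side leaves
$\Lambda(A)-\frac12\|v-v_*\|^2$. Thus the integrand in (b) is at most
$c_\Sigma\exp\{\|\im w\|^2+\Lambda(A)-\frac12\|v-v_*\|^2\}$, and we integrate over $v$.

(c) By (a), both $v$ and $A=\re w(\zeta)$ are $O((1+|\zeta|)^k)$. So is the Lipschitz
constant of the expression in braces in \eqref{Lambda} on the unit ball about $v(A)$.
Its value at $v$ is therefore at least $\Lambda(A)-C$, which is the claim.
\end{proof}

\subsection{Unbiased estimators}

We include a proof of the version of the Berndtsson--Andersson formula that we need.

\begin{lemma}\label{BAlemma}
Fix $\xi\in\CC^m$. Let $Q:\CC^m\to\CC^m$ be locally Lipschitz, with first derivatives
of polynomial growth, and put $W(\zeta)=e^{(\xi-\zeta)^TQ(\zeta)}$. If $F$ is entire and
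$FW$ is rapidly decreasing, then
\begin{equation}\label{BAf}
F(\xi)=\pi^{-m}\int FW\det(\bar\partial_jQ_i)\,d\zeta .
\end{equation}
If $m=1$, $F$ is only $C^1$, and $FW$ and $W\bar\partial F$ are rapidly decreasing,
then \eqref{BAf} holds with $\pi^{-1}\int W\bar\partial F\,(\xi-\zeta)^{-1}d\zeta$ added
on the right.
\end{lemma}

\begin{proof}
For $t\ge0$, put $Q_t=Q+t(\bar\zeta-\bar\xi)$. The corresponding weight is
$W_t=We^{-t|\zeta-\xi|^2}$. Let $J_t=(\bar\partial_jQ_i)+tI_m$, and let $J_t^{ij}$ be its
cofactors. Piola's identity $\sum_j\bar\partial_jJ_t^{ij}=0$ gives
\[
\frac{d}{dt}(W_t\det J_t)=\sum_{i,j}\bar\partial_j
\bigl[W_t\,(\bar\zeta_i-\bar\xi_i)\,J_t^{ij}\bigr]
\]
for smooth $Q$. By mollification this holds in the sense of distributions for our $Q$.
Since $\bar\partial_jF=0$ and $FW$ is rapidly decreasing, integration by parts shows
that $\pi^{-m}\int FW_t\det J_t\,d\zeta$ does not depend on $t$. As $t\to\infty$, we
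have $\det J_t=t^m(1+O((1+|\zeta|)^C/t))$, and $(t/\pi)^me^{-t|\zeta-\xi|^2}$ is an
approximate identity. So the limit is $F(\xi)$. The last assertion is the
Cauchy--Pompeiu formula for $FW$.
\end{proof}

\begin{lemma}\label{unbiased}
Let $f\in C^1(\CC^m)$ be real on $\R^m$, and suppose that
$|f|e^{-\Gamma/2}\le Se^{-|\zeta|^\tau}$ for some $S,\tau>0$. Then there is a real
function $T$ on $\R^D$ such that
\begin{equation}\label{Tbound}
|T(v)|\,\bar p(v)^{1/2}\le C_NS(1+|v|)^{-N}\qquad\text{for every }N,
\end{equation}
and the following holds for all $\xi\in\Xi$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $f$ is entire, then $\Ex[T(v)\mid\xi]=f(\xi)\psi(\xi)$.
\item If $m=1$ and $|\bar\partial f|e^{-\Gamma/2}\le S'e^{-|\zeta|^\tau}$, then
$|\Ex[T(v)\mid\xi]-f(\xi)\psi(\xi)|\le CS'$.
\end{enumerate}
For fixed $\tau$, the constants do not depend on $f$.
\end{lemma}

\begin{proof}
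Write $w(\xi)-w(\zeta)=\Delta(\zeta,\xi)(\xi-\zeta)$ with a $D\times m$ matrix $\Delta$
polynomial in $(\zeta,\xi)$. For $s\in\R^D$, $|s|\le1$, put
\[
v_s(\zeta)=v(\re w(\zeta))+r(\zeta)s,\qquad
Q(\zeta)=\Delta(\zeta,\xi)^T\Sigma^{-1}\Bigl(v_s(\zeta)-\frac{w(\xi)+w(\zeta)}2\Bigr).
\]
By Lemma~\ref{geom}(a), $Q$ is as required in Lemma~\ref{BAlemma}. The weight is a
likelihood ratio:
\[
W=\frac{p(v_s(\zeta)\mid\xi)}{p(v_s(\zeta)\mid\zeta)}.
\]
Since $p(v\mid\xi)^2\le c_\Sigma\bar p(v)$, Lemma~\ref{geom}(c) gives
$|\psi W|\le Ce^{-\Gamma/2}$, uniformly in $\xi\in\Xi$ and $s$. So Lemma~\ref{BAlemma}
applies to $F=f\psi$. In case (b) the additional term is at most
$CS'\int e^{-|\zeta|^\tau}|\xi-\zeta|^{-1}d\zeta\le CS'$ in modulus.

It remains to write the integral \eqref{BAf}, averaged over $s$, as an expectation.
Since $\Delta$ and $w$ are holomorphic,
\[
\det(\bar\partial_jQ_i)=\det\bigl(\Delta^T\Sigma^{-1}\bar\partial v_s\bigr)
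=\sum_\alpha J_\alpha(\zeta,s)\,\xi^\alpha .
\]
The sum is finite, and each $J_\alpha$ is a polynomial in $s$ whose coefficients are
measurable functions of $\zeta$ of polynomial growth. Let $\mathcal D$ consist of the
first $m$ components of $\Sigma\nabla_v$. Then
\[
\xi^\alpha\,\frac{p(v\mid\xi)}{p(v\mid\zeta)}
=(\zeta+\mathcal D)^\alpha\,\frac{p(v\mid\xi)}{p(v\mid\zeta)} .
\]
Average \eqref{BAf} with a smooth probability density $\varphi(s)$ supported in the
unit ball. For fixed $\zeta$, change the variable from $s$ to $v=v_s(\zeta)$ and
integrate by parts in $v$. The result is $\int T(v)p(v\mid\xi)\,dv$, where
\[
T(v)=\int\frac{f(\zeta)\psi(\zeta)}{p(v\mid\zeta)}\,\mathcal K(\zeta,v)\,d\zeta,\qquad
\mathcal K=\frac1{\pi^{m}r(\zeta)^{D}}\sum_\alpha(\zeta-\mathcal D)^\alpha
\bigl[\varphi(s)J_\alpha(\zeta,s)\bigr],
\]
and $s=(v-v(\re w(\zeta)))/r(\zeta)$. The kernel $\mathcal K$ does not involve $\xi$.
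It is $O((1+|\zeta|)^C)$ and vanishes for $|s|>1$. By Lemma~\ref{geom}(c),
\[
\bar p(v)^{1/2}\int\Bigl|\frac{f\psi\,\mathcal K}{p(v\mid\zeta)}\Bigr|\,d\zeta
\le CS\int_{C(1+|\zeta|)^k\ge|v|}(1+|\zeta|)^Ce^{-|\zeta|^\tau}d\zeta .
\]
This proves \eqref{Tbound} and justifies the change in the order of integration.
Finally, replace $T$ by its real part.
\end{proof}

\subsection{Individual and mean prediction}

Let $\mathcal T_n$ be the set of bounded measurable real functions on $\R^D$ that
vanish for $|v|>n^{1/(4k+4)}$. A subscript $\vartheta$ means that an object is computed
for the parameter value $\vartheta$. For $|\alpha|\le k$ and $T\in\mathcal T_n$, define
the convex penalty function
\[
R^\alpha_\vartheta(T)=1+n\sup_{\xi\in\Xi}
\Bigl|\int T(v)p_\vartheta(v\mid\xi)\,dv-\xi^\alpha\psi_\vartheta(\xi)\Bigr|^2
+\int T^2\,\bar p_\vartheta\,(1+|v|)^{2k+D+3}dv .
\]
Let $\hat T_\alpha$ minimize $R^\alpha_{\hat\theta}$ over $\mathcal T_n$ up to the
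factor $2$. We round $\hat\theta$ to a grid of mesh $1/n$, so that this choice is
measurable. With $\hat q_\alpha$ the estimated coefficients of $q$, our predictor is
\begin{equation}\label{pred}
\tilde M=\frac{\sum_{|\alpha|\le k}\hat q_\alpha\sum_{i=1}^n\hat T_\alpha(v_i)}
{\sum_{i=1}^n\hat T_0(v_i)} .
\end{equation}
If this is undefined, we put $\tilde M=0$.

\begin{lemma}\label{oracle}
Assume \emph{\ref{A1}} to \emph{\ref{A5}}, and let
$\rho_n=\max_{|\alpha|\le k}\inf_{T\in\mathcal T_n}R_\theta^\alpha(T)$. If
$\rho_n=o(n)$, then $\tilde M-M(G)=O_\cG(\sqrt{\rho_n/n})$.
\end{lemma}

\begin{proof}
Let $\vartheta$ lie in a small fixed ball about $\theta$. Put
$u=\|v-w_\vartheta(\xi)\|_\vartheta$ and $u_0=\min_{\xi\in\Xi}u$. Then
$|\xi|\le|v|+Cu$, $u_0\le C(1+|v|)$ and $u^2\ge u_0^2+(u-u_0)^2$. Therefore
\begin{equation}\label{grad}
|\nabla_\vartheta p_\vartheta(v\mid\xi)|\le C(1+|v|+u)^{k+1}e^{-u^2/2}
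\le C(1+|v|)^{k+1}\bar p_\vartheta(v).
\end{equation}
We work on the event $|\hat\theta-\theta|\le n^{-1/3}$, whose probability tends to one
uniformly on $\cG$. Let $|v|\le n^{1/(4k+4)}$. By \eqref{grad}, the oscillation of
$\bar p_\vartheta(v)$ along the segment $[\theta,\hat\theta]$ is at most $Cn^{-1/12}$
times its maximum there. So for large $n$ its values on the segment agree up to the
factor $2$. By \eqref{grad} and the Cauchy--Schwarz inequality, every
$T\in\mathcal T_n$ satisfies
\[
\Bigl|\int T(v)\bigl(p_{\hat\theta}-p_\theta\bigr)(v\mid\xi)\,dv\Bigr|^2
\le C|\hat\theta-\theta|^2\int T^2\,\bar p_\theta\,(1+|v|)^{2k+D+3}dv .
\]
Also $|\xi^\alpha(\psi_{\hat\theta}-\psi_\theta)(\xi)|\le C|\hat\theta-\theta|$ for all
real $\xi$. Hence each of $R^\alpha_\theta(T)$ and $R^\alpha_{\hat\theta}(T)$ is at most
$Z_n$ times the other, where $Z_n=C(1+n|\hat\theta-\theta|^2)=O_\cG(1)$. It follows that
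$R_\theta^\alpha(\hat T_\alpha)\le2Z_n^2\rho_n$.

Since $p_G\le\bar p$, the sample mean of $\hat T_\alpha$ estimates
$\int\xi^\alpha\psi\,dG$ with mean squared error at most
$R_\theta^\alpha(\hat T_\alpha)/n$, conditionally on $\hat\theta$. These integrals are
bounded on $\cG$, and $\int\psi\,dG\ge c$. The statement follows.
\end{proof}

We turn to lower bounds. Let $\cG'\subset\cG$ be the class obtained by replacing
$\varepsilon$ with $\varepsilon/2$. For $G\in\cG$, let $\mathcal H_G$ be the complex
space $L^2(dv/p_G)$, with norm $\|\cdot\|_G$. We have
$p_G\ge(1-\varepsilon)p_{G_*}\ge c\,e^{-\|v\|^2/2-C\|v\|}$. Hence
$\zeta\mapsto p(\cdot\mid\zeta)$ is an entire function with values in $\mathcal H_G$,
and
\begin{equation}\label{growth}
\|p(\cdot\mid\zeta)\|_G\le\exp\{C(1+|\zeta|)^{2k}\}.
\end{equation}

\begin{lemma}\label{twopoint}
Let $G\in\cG'$, and let $\mu=\mu^+-\mu^-$ be a finitely supported real measure on
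$\Xi$. Let $t>0$ satisfy $t|\mu|(\Xi)\le\varepsilon/4$ and $t\|p_\mu\|_G\le n^{-1/2}$.
Then the laws $G^\pm$ proportional to $G+t\mu^\pm$ belong to $\cG$. For any estimator
of $M$, under at least one of these laws, the error is at least
\[
\frac t4\Bigl|\int\bigl(q-M(G^-)\bigr)\psi\,d\mu\Bigr|
\]
with probability at least $1/4$.
\end{lemma}

\begin{proof}
The laws lie in $\cG$ because $(1-\varepsilon/2)/(1+\varepsilon/4)\ge1-\varepsilon$.
The functions $(p_G+tp_{\mu^\pm})^{1/2}$ have $L^2(dv)$ norms at least one, and the
distance between them is at most $t\|p_\mu\|_G/2$. Normalizing them is a projection
onto the unit ball and does not increase this distance. The squared Hellinger distance
is subadditive over products, so the total variation distance between the two laws of
the sample is at most $1/2$. Finally,
\[
M(G^+)-M(G^-)=\frac{t\int(q-M(G^-))\psi\,d\mu}{\int\psi\,d(G+t\mu^+)},
\]
and the denominator is at most $2$. Le Cam's two-point argument completes the proof.
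\end{proof}

\begin{lemma}\label{lower}
Assume \emph{\ref{A1}} to \emph{\ref{A4}}, and let the rate $n^{-1/2}$ be attainable at
$x_0$. Then $\Gamma_{x_0}$ is bounded below, and $\Gamma_{x_0}(\zeta_j)\to\infty$
whenever $|\zeta_j|\to\infty$ with $\re\zeta_j$ bounded.
\end{lemma}

\begin{proof}
\emph{Step 1.} Fix $G\in\cG'$ and a finitely supported real $\mu\ne0$ on $\Xi$. Apply
Lemma~\ref{twopoint} with $t=n^{-1/2}/\|p_\mu\|_G$ and let $n\to\infty$. Then
$M(G^-)\to M(G)$, and we get
\[
\Bigl|\int(q-M(G))\psi\,d\mu\Bigr|\le C_0\|p_\mu\|_G ,
\]
where $C_0$ depends on neither $G$ nor $\mu$. Adding the squared inequalities for the
real and imaginary parts extends this to complex $\mu$. So there is a linear map
$L_G:\mathcal H_G\to\CC^d$ of norm at most $C_0$ such that
\begin{equation}\label{LG}
L_G\,p(\cdot\mid\zeta)=(q(\zeta)-M(G))\,\psi(\zeta)
\end{equation}
for $\zeta\in\Xi$. Both sides are entire and $\Xi$ has interior points in $\R^m$. Hence
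\eqref{LG} holds on $\CC^m$.

\emph{Step 2.} If $q_l$ is a nonconstant component of $q$, the functions
$1,\psi,q_l\psi$ are linearly independent on $\Xi$. So there are laws $N_1,N_2$ on
$\Xi$ with equal integrals of $\psi$ and different integrals of $q\psi$. For a given
$\zeta$, put
\[
G_i=(1-\varepsilon/2)G_*+\tfrac\varepsilon4H_\zeta+\tfrac\varepsilon4N_i\in\cG',
\qquad i=1,2.
\]
Then $|M(G_1)-M(G_2)|\ge c$ uniformly in $\zeta$. Since $M$ is bounded, we have
$|q(\zeta)-M(G_i)|\ge c(1+|q(\zeta)|)$ for at least one $i$. By \eqref{LG} and
Lemma~\ref{geom}(b),
\begin{equation}\label{qbound}
(1+|q(\zeta)|)^2\le Ce^{\Gamma(\zeta)},\qquad\zeta\in\CC^m .
\end{equation}
In particular, $\Gamma$ is bounded below.

\emph{Step 3.} Suppose that $|\zeta_j|\to\infty$, while $\re\zeta_j$ and
$\Gamma(\zeta_j)$ are bounded. By \eqref{qbound}, $q(\zeta_j)$ is bounded, and hence so
is $A_j=\re w(\zeta_j)$. Passing to a subsequence, we may assume that both converge. By
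Step~2 we can fix $G\in\cG'$ with $M(G)\ne\lim q(\zeta_j)$. Put $B_j=\im w(\zeta_j)$ and
\[
h_j(v)=e^{-\|B_j\|^2/2}p(v\mid\zeta_j)
=c_\Sigma\,e^{-\|v-A_j\|^2/2}\,e^{i\langle v-A_j,B_j\rangle}.
\]
The moduli $|h_j|$ converge in $\mathcal H_G$, and $|B_j|\to\infty$. By the
Riemann--Lebesgue lemma, $h_j\to0$ weakly in $\mathcal H_G$, so $L_Gh_j\to0$. But by
\eqref{LG},
\[
|L_Gh_j|^2=|q(\zeta_j)-M(G)|^2\,e^{\Lambda(A_j)-\Gamma(\zeta_j)}
\]
stays away from zero. This contradiction proves the lemma.
\end{proof}

\begin{thm}\label{main}
Assume \emph{\ref{A1}} to \emph{\ref{A4}}, and let $U\subset\R^m$ be open. The rate
$n^{-1/2}$ is attainable at every $x_0\in U$ if, and only if, for every $x_0\in U$,
\begin{equation}\label{crit}
\Gamma_{x_0}(\zeta)\to+\infty\qquad\text{as }|\zeta|\to\infty,\ \zeta\in\CC^m .
\end{equation}
If \eqref{crit} holds at a point $x_0$ and \emph{\ref{A5}} is satisfied, then the
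predictor \eqref{pred} has error $O_\cG(n^{-1/2})$ at that point.
\end{thm}

\begin{proof}
Suppose that \eqref{crit} holds at $x_0$. The function $\Gamma$ is continuous. By the
Tarski--Seidenberg theorem, both $\Gamma$ and $t\mapsto\min_{|\zeta|=t}\Gamma(\zeta)$
are semialgebraic. A semialgebraic function of $t$ that tends to $+\infty$ grows like a
positive power of $t$ \cite[Appendix~A.2]{H}. So Lemma~\ref{unbiased}(a) applies to
each $f(\zeta)=\zeta^\alpha$, with some $\tau>0$. Set the resulting $T$ to zero for
$|v|>n^{1/(4k+4)}$. By \eqref{Tbound}, the bias so introduced is smaller than any power
of $1/n$, uniformly in $\xi$, and the last term of $R_\theta^\alpha$ is bounded. Thus
$\rho_n=O(1)$, and Lemma~\ref{oracle} gives the rate $n^{-1/2}$. When $\theta$ is known,
\ref{A5} holds with $\hat\theta=\theta$.

Conversely, let the rate be attainable throughout $U$. Suppose that $x_0\in U$,
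$|\zeta_j|\to\infty$ and $\Gamma_{x_0}(\zeta_j)\le C$. For every small $u\in\R^m$, the
function
\[
\Gamma_{x_0+u}(\zeta)=\Gamma_{x_0}(\zeta)-2u^T\Sigma_0^{-1}(\re\zeta-x_0)+\|u\|_0^2
\]
is bounded below by Lemma~\ref{lower}. Taking for $u$ small positive and negative
multiples of the basis vectors, we see that $\re\zeta_j$ is bounded. This contradicts
the second assertion of Lemma~\ref{lower}.
\end{proof}

\begin{remark}
Let \eqref{crit} hold and let $\theta$ be known. Then Lemma~\ref{unbiased} gives exactly
unbiased estimators of $\int q\psi\,dG$ and $\int\psi\,dG$, with variances bounded over
all laws on $\Xi$. The ratio of their sample means involves no smoothing parameter. It
is strongly consistent and asymptotically normal for every $G$.
\end{remark}

\section{Prediction under unchanged errors}\label{same}

\subsection{Hypoelliptic regression polynomials}

Put $K=\Sigma_{e\delta}\Sigma_\delta^{-1}$ and $\tilde g(\zeta)=g(\zeta)-K\zeta$. For
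nondifferential errors, $K=0$ and $\tilde g=g$.

A differential operator $\mathcal P$ with constant coefficients is \emph{hypoelliptic}
if every distribution $u$ is smooth on each open set where $\mathcal Pu$ is smooth. We
use H\"ormander's theorem \cite[Theorems 11.1.1 and 11.1.3]{H}. For a nonconstant
polynomial $P$, the following are equivalent:
\begin{itemize}
\item $P(-i\partial)$ is hypoelliptic;
\item $|\im\zeta|\to\infty$ as $|\zeta|\to\infty$ on the set $\{P=0\}\subset\CC^m$;
\item $\partial^\alpha P(b)/P(b)\to0$ as $|b|\to\infty$ in $\R^m$, for each $\alpha\ne0$.
\end{itemize}

\begin{thm}\label{hypo}
Assume \emph{\ref{A1}} to \emph{\ref{A5}}, let $\Sigma_0=\Sigma_\delta$, and fix any
$x_0$. The rate $n^{-1/2}$ is attainable at $x_0$ if, and only if,
\begin{equation}\label{Hcond}
|\tilde g(a+ib)|\to\infty\quad\text{as }|b|\to\infty,\ b\in\R^m,
\text{ uniformly for $a$ in bounded subsets of }\R^m .
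\end{equation}
In that case the predictor \eqref{pred} attains it. For $d=1$, condition \eqref{Hcond}
holds if, and only if, $\tilde g$ is nonconstant and $\tilde g(\partial)$ is
hypoelliptic.
\end{thm}

\begin{proof}
Let $\Omega=\Cov(e-K\delta)$, which is nonsingular. We have
$\|(x,y)\|^2=\|x\|_0^2+|\Omega^{-1/2}(y-Kx)|^2$. So the terms $\|\im\zeta\|_0^2$ in
\eqref{Gamma} cancel, and
\[
\Gamma(\zeta)=|\Omega^{-1/2}\im\tilde g(\zeta)|^2+\Lambda(\re w)+\|\re\zeta-x_0\|_0^2
\]
is a sum of nonnegative terms. If $\re\zeta$ and $\tilde g(\zeta)$ are bounded along a
sequence, then so are $\re w$ and $\Gamma$.

Conversely, let $\Gamma$ be bounded along a sequence. Then $\re\zeta$ and
$\im\tilde g$ are bounded. By Lemma~\ref{geom}(a), $\re w(\zeta)$ is within a bounded
distance of some $w(\xi)$, $\xi\in\Xi$. The first $m$ coordinates show that these $\xi$
are bounded. Hence $\re w$ and $\re\tilde g$ are bounded too.

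Thus \eqref{Hcond} implies \eqref{crit}. If \eqref{Hcond} fails, then $\Gamma$ is
bounded along a sequence tending to infinity with bounded real parts. The first two
assertions now follow from Theorem~\ref{main} and Lemma~\ref{lower}.

Let $d=1$ and $P(\zeta)=\tilde g(i\zeta)$, so that $P(-i\partial)=\tilde g(\partial)$ and
$\tilde g(a+ib)=P(b-ia)$. Under \eqref{Hcond}, $P$ is nonconstant and has the second
property in H\"ormander's theorem. Conversely, let a nonconstant $P$ have the third
property. Some derivative of $P$ is a nonzero constant, so $|P(b)|\to\infty$. By
Taylor's formula, $P(b-ia)/P(b)\to1$ uniformly for bounded $a$. This is \eqref{Hcond}.
\end{proof}

For example, let the errors be nondifferential. Condition \eqref{Hcond} holds for every
nonconstant $g$ when $m=1$. For $d=1$ it holds when the leading form of $g$ has no
nontrivial real zero, as for $\xi_1^2+\xi_2^2$. It also holds for $\xi_1+\xi_2^2$, which
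corresponds to the heat operator. It fails for $\xi_1\xi_2$, $\xi_1^2-\xi_2^2$ and
$\xi_1+\xi_2^3$, which vanish on unbounded subsets of $i\R^2$. In the multivariate
linear model $g(\xi)=b+B^T\xi$, it holds exactly when $B$ has rank $m$.

\begin{remark}\label{free}
The rate $n^{-1/2}$ is due to the regression equation. Let the errors be
nondifferential and unchanged, and allow the contamination in \ref{A3} to be any law of
a latent pair $(\xi,\eta)\in\R^D$, with $y=\eta+e$. Step~1 of the proof of
Lemma~\ref{lower} then gives \eqref{LG} with $w=(\zeta,\eta)$ and with $\eta$ in place
of $q(\zeta)$. Step~3, with $\zeta=ib$, $|b|\to\infty$, and a fixed real
$\eta\ne M(G)$, shows that the rate $n^{-1/2}$ is never attainable in this larger model.
\end{remark}

\subsection{An explicit predictor for a scalar covariate}\label{explicit}

For $m=d=1$ there is an elementary construction that does not need normality of $e$.
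Let $g$ have degree $k\ge1$ and leading coefficient $\beta_k$. Let $e$ be independent of
$(\xi,\delta)$, with mean zero, variance $\sigma_e^2$ and finite fourth moment.

Consider the ordinary differential operator
$\mathcal L=g(x-\sigma_\delta^2\,d/dx)$. Let $E$ vanish for $x<x_0$ and solve
$\mathcal LE=0$ for $x>x_0$, with $E^{(j)}(x_0+)=0$ for $j<k-1$ and
$E^{(k-1)}(x_0+)=\beta_k^{-1}(-\sigma_\delta^2)^{-k}$. Then $\mathcal LE$ is the unit
mass at $x_0$. Take a smooth compactly supported $\chi$ that equals $1$ near $x_0$, and
put
\begin{gather*}
h_1=\chi E,\qquad h_0=\mathcal L[(1-\chi)E],\\
T_0=h_1(x)\,y+h_0(x),\qquad T_1=h_1(x)(y^2-\sigma_e^2)+h_0(x)\,y .
\end{gather*}

\begin{lemma}
For every law of $\xi$, the ratio $\sum_iT_1(v_i)/\sum_iT_0(v_i)$ is a strongly
consistent and $\sqrt n$-asymptotically normal estimator of $\Ex[y\mid x=x_0]$.
\end{lemma}

\begin{proof}
The functions $h_0,h_1$ are bounded and compactly supported, so $\Ex[T_j^2\mid\xi]$ is
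bounded in $\xi$. Let $\phi$ be the density of $\delta$. The distribution
$\mathcal Lh_1+h_0$ is the unit mass at $x_0$. Pairing it with $\phi(\cdot-\xi)$ and
integrating by parts as in \eqref{stein}, we get
\[
g(\xi)\Ex[h_1(x)\mid\xi]+\Ex[h_0(x)\mid\xi]=\phi(x_0-\xi).
\]
Hence $\Ex[T_j\mid\xi]=g(\xi)^j\phi(x_0-\xi)$ for $j=0,1$. The strong law of large
numbers and the central limit theorem give the statement.
\end{proof}

\section{Prediction under changed errors}\label{diff}

\subsection{The critical variance ratio}

In this section $m=d=1$, and $g$ has degree exactly $k\ge2$, with leading coefficient
$\beta_k$. The errors may be correlated. Let $\sigma_0^2=\Sigma_0$ and
$\lambda=\sigma_0^2/\sigma_\delta^2$. Put
$\mathcal C_k=\{\cos(2\pi j/k):0\le j<k\}$ and
\[
\ell_k(u)=\begin{cases}
2-2u,&k\text{ odd},\\
2-2|u|,&k\text{ even},\ |u|\ge1/2,\\
3/2-2u^2,&k\text{ even},\ |u|\le1/2,
\end{cases}
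\qquad
\lambda_k=\max_{u\in\mathcal C_k,\ 2u^2<1}\frac{1-2u^2}{\ell_k(u)} ,
\]
where an empty maximum is zero. Thus
\[
\lambda_2=0,\qquad\lambda_3=\frac16,\qquad\lambda_4=\frac23,\qquad
\lambda_5=\frac{5+3\sqrt5}{20},\qquad\lambda_6=\frac12 .
\]
Maximizing over all $|u|<1$ shows that $\lambda_k\le2-\sqrt2$ for odd $k$, and that
$\lambda_k\le2/3$ for all $k$, with equality exactly when $4$ divides $k$. The number
\[
\gamma=\min_{u\in\mathcal C_k}\Bigl\{\ell_k(u)-\frac{1-2u^2}{\lambda}\Bigr\}
\]
has the sign of $\lambda-\lambda_k$.

Choose units so that $\sigma_\delta=1$. Replacing $y$ by a multiple of $y-Kx$ changes
neither $\Gamma$ nor the degree of $g$. So in all computations of $\Gamma$ below we may
take $\Sigma=I_2$, and then
\begin{equation}\label{Gscalar}
\Gamma(\zeta)=(\im g(\zeta))^2+(\im\zeta)^2+\Lambda(\re w)
+\frac{(\re\zeta-x_0)^2-(\im\zeta)^2}{\lambda}.
\end{equation}
Put $\Gamma'=\Gamma-\frac12(\im g)^2\le\Gamma$.

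\begin{lemma}\label{asym}
Let $\Xi=\R$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item As $|\zeta|\to\infty$, $\liminf\Gamma'(\zeta)/|\zeta|^2\ge\gamma$. If $\zeta$ stays
within the angle $\pi/(2k)$ of the real axis, the lower limit is at least $1/\lambda$.
\item For all large $r$ there are points $\zeta_r$ such that $|\zeta_r|/r\to1$ and
$\Gamma(\zeta_r)/r^2\to\gamma$ as $r\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it suffices to consider sequences $|\zeta|\to\infty$ along which
$\Gamma'\le C|\zeta|^2$. By \eqref{Gscalar} and Lemma~\ref{geom}(a), both
$\im g(\zeta)$ and $\dist(\re w,V)$ are then $O(|\zeta|)$. So there are real $\xi$ with
$g(\zeta)-g(\xi)=O(|\zeta|)$. As $k\ge2$, this implies $(\zeta/\xi)^k\to1$. Along a
subsequence, $\zeta/\xi$ tends to a $k$th root of unity $\omega$. Let $u=\re\omega$.

The rescaled curve $\xi^{-1}(V-(0,\re g(\zeta)))$ is the graph of
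\[
t\mapsto\beta_k\xi^{k-1}(t^k-1+o(1)),
\]
where $o(1)$ is locally uniform in $t$. Let $Z=\{t\in\R:t^k=1\}$. Every limit point of
these graphs lies in $Z\times\R$. By the intermediate value theorem, every point of
$Z\times\R$ is a limit of points of the graphs. Hence the distance to the rescaled curve
converges locally uniformly to the distance to $Z\times\R$. The rescaled maximizers in
\eqref{Lambda} are bounded by Lemma~\ref{geom}(a). Therefore
\[
\frac{\Lambda(\re w)}{\xi^2}\to\max_{t\in\R}\bigl\{\tfrac12\dist(t,Z)^2-(t-u)^2\bigr\}.
\]
For $Z=\{1\}$, this maximum is $(1-u)^2$, attained at $t=2u-1$. For $Z=\{-1,1\}$, it is
$(1-|u|)^2$ if $|u|\ge1/2$; otherwise it is $1/2-u^2$, attained at $t=0$. In all cases
it equals $\ell_k(u)-(1-u^2)$. By \eqref{Gscalar},
\begin{equation}\label{limit}
\frac{\Gamma(\zeta)-(\im g(\zeta))^2}{\xi^2}\to\ell_k(u)-\frac{1-2u^2}{\lambda}.
\end{equation}
This proves the first claim in (a). Within the stated angle, $\omega$ must be real. Then
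$\ell_k(u)=0$, and the limit is $1/\lambda$.

For (b), take a root of unity $\omega$ for which $u=\re\omega$ attains the minimum
$\gamma$. The polynomials $(g(rt)-g(r))/(\beta_kr^k)$ converge to $t^k-1$. So the
equation $g(\zeta)=g(r)$ has a root $\zeta_r$ with $\zeta_r/r\to\omega$. Here
$\im g(\zeta_r)=0$, and \eqref{limit} applies with $\xi=r$.
\end{proof}

\subsection{Minimax rates}

\begin{thm}\label{changed}
Assume \emph{\ref{A1}} to \emph{\ref{A5}} with $m=d=1$ and $\deg g=k\ge2$. Fix any
$x_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Xi$ is bounded, the predictor \eqref{pred} has error $O_\cG(n^{-1/2})$ for
every $\lambda>0$.
\item If $\Xi=\R$ and $\lambda>\lambda_k$, it has error $O_\cG(n^{-1/2})$.
\item If $\Xi=\R$, then for every $\lambda>0$ it has error
$O_\cG(n^{-1/2}\exp\{C(\log n)^{1/k}\})$ for some $C$.
\item If $\Xi=\R$ and $\lambda<\lambda_k$, then for some $c>0$ the rate
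$n^{-1/2}\exp\{c(\log n)^{1/k}\}$ is not attainable.
\end{enumerate}
\end{thm}

\begin{proof}
(a), (b) If $V$ is bounded, Lemma~\ref{geom}(a) gives
\[
\Gamma\ge(\im g)^2+\tfrac12(|\re g|-C)_+^2-C|\zeta|^2\to\infty .
\]
In case (b), $\gamma>0$, and $\Gamma\to\infty$ by Lemma~\ref{asym}(a). In both cases
Theorem~\ref{main} applies.

(c) We cut off the nonreal directions in which $\Gamma$ may be negative. For $L\ge1$,
define the entire function
\[
\chi(\eta)=\frac1{\sqrt{4\pi}}\int_{-L}^Le^{-(\eta-t)^2/4}\,dt .
\]
The Gaussian tail bound gives
\begin{equation}\label{chi}
|\chi(\eta)|\le e^{[(\im\eta)^2-(|\re\eta|-L)_+^2]/4},\qquad
|1-\chi(\eta)|\le e^{[(\im\eta)^2-(L-|\re\eta|)_+^2]/4}.
\end{equation}
Fix a smooth function $\kappa:\CC\to[0,1]$ with bounded gradient that equals $1$ on
$\R$. For large $|\zeta|$, let it equal $1$ within the angle $\pi/(4k)$ of the real axis
and $0$ outside the angle $\pi/(2k)$. For $0\le\alpha\le k$, put
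\[
f(\zeta)=\zeta^\alpha\bigl[\chi(g(\zeta))+\kappa(\zeta)\{1-\chi(g(\zeta))\}\bigr].
\]
Then $f(\xi)=\xi^\alpha$ on $\R$, and
$\bar\partial f=\zeta^\alpha(1-\chi(g))\,\bar\partial\kappa$. We need three bounds, with
constants independent of $L$.

First, $\Gamma\ge(\im g)^2-C|\zeta|^2$ by \eqref{Gscalar}. With \eqref{chi} this yields
\[
|\chi(g)|e^{-\Gamma/2}\le\exp\{-\tfrac14(|g|-L)_+^2+C|\zeta|^2\}
\le e^{CL^{2/k}}e^{-2|\zeta|}.
\]
For the last step, note that $|\zeta|\le CL^{1/k}$ where $|g|\le2L$, and that
$|g|-L\ge|g|/2$ elsewhere.

Second, on the support of $\kappa$, \eqref{chi} and Lemma~\ref{asym}(a) give
\[
|1-\chi(g)|e^{-\Gamma/2}\le e^{-\Gamma'/2}\le Ce^{-2|\zeta|}.
\]

Third, on the support of $\bar\partial\kappa$ we have $|\im g|\ge c|g|-C$. So there
\[
|1-\chi(g)|e^{-\Gamma/2}\le C\exp\{-c|g|^2-\tfrac14(L-|g|)_+^2+C|\zeta|^2\}
\le Ce^{-cL^2}e^{-2|\zeta|}.
\]

Thus Lemma~\ref{unbiased}(b) applies with $\tau=1$, $S=e^{CL^{2/k}}$ and
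$S'=Ce^{-cL^2}$. Take for $L$ a multiple of $\sqrt{\log n}$ so large that $S'\le1/n$.
Truncating $T$ as in the proof of Theorem~\ref{main}, we get
$\rho_n\le\exp\{C(\log n)^{1/k}\}$. Now apply Lemma~\ref{oracle}.

(d) Here $\gamma<0$. For large $r$, the point $\zeta=\zeta_r$ of Lemma~\ref{asym}(b)
satisfies $|\zeta|\le2r$ and $\Gamma(\zeta)\le\gamma r^2/2$. Let
$G=(1-\varepsilon/2)G_*+(\varepsilon/2)H_\zeta$. By Lemma~\ref{geom}(b),
\begin{equation}\label{small}
\|p(\cdot\mid\zeta)\|_G\le C|\psi(\zeta)|e^{\gamma r^2/4}.
\end{equation}

We imitate a unit mass at the complex point $\zeta$ by a measure on $\R$. Let
$l_0,\dots,l_N$ be the Lagrange basis polynomials for the nodes $jr/N$, $0\le j\le N$.
Let $\nu$ put the mass $l_j(\zeta)$ at the $j$th node. Then
\[
|\nu|(\R)\le\sum_{j=0}^N\frac{(3N)^N}{j!\,(N-j)!}\le(6\mathrm e)^N .
\]
For an entire function $F$ with values in a Hilbert space, Hermite's remainder formula
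on the circle of radius $10r$ gives
\[
\Bigl\|F(\zeta)-\int F\,d\nu\Bigr\|\le3^{-N}\max_{|z|=10r}\|F(z)\|.
\]
Apply this to $\psi$, to $q\psi$ and to $z\mapsto p(\cdot\mid z)\in\mathcal H_G$. Using
\eqref{growth} for the last one, all three maxima are at most $e^{Cr^{2k}}$. So with
$N=\lceil C_1r^{2k}\rceil$ and $C_1$ large, all three errors are at most $e^{-r^{2k}}$.

Let $\mu$ be the real part of $\nu/(q(\zeta)\psi(\zeta))$. We have
$|\psi(\zeta)|\ge e^{-Cr^2}$ and $|q(\zeta)|\to\infty$ as $r\to\infty$. Together with
\eqref{small}, this shows that
\[
\int q\psi\,d\mu\to1,\qquad\int\psi\,d\mu\to0,
\]
and that, for large $r$,
\[
\|p_\mu\|_G\le e^{\gamma r^2/4},\qquad|\mu|(\R)\le e^{Cr^{2k}}.
\]
Put $r=c_1(\log n)^{1/(2k)}$ and $t=n^{-1/2}e^{|\gamma|r^2/4}$. If $c_1$ is small, then
$t|\mu|(\R)\to0$, and Lemma~\ref{twopoint} applies for large $n$. Since $M$ is bounded,
every estimator errs by at least $t/5$ with probability at least $1/4$ under some law in
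$\cG$. This proves (d) for any $c<|\gamma|c_1^2/4$.
\end{proof}

\begin{remark}
The equality $\lambda_2=0$ can be seen directly. Let
$g(\xi)=\beta_0+\beta_1\xi+\beta_2\xi^2$, and let $e$ and $\delta$ be independent. Put
$t_2=-1/(2\beta_2\sigma_0^2)$ and $t_1=x_0/\sigma_0^2-\beta_1t_2$. Then $\psi(\xi)$ is
proportional to $e^{t_1\xi+t_2g(\xi)}$. So for every law of $\xi$ and every
$\sigma_0>0$,
\[
\hat\eta_0=\frac{\Ex\,y\,e^{t_1x+t_2y}}{\Ex\,e^{t_1x+t_2y}}-t_2\sigma_e^2 .
\]
\end{remark}

\section{Conclusion}\label{concl}

We characterized the polynomial EIV models with Gaussian errors in which the best
individual and mean predictors can be estimated at the parametric rate when the latent
law is unknown. For a Gaussian latent covariate and unchanged errors, OLS is enough
\cite{KS}. For a general latent law, consistent estimators of the regression parameters
become useful even when the errors are unchanged. Under \eqref{Hcond} they lead to the
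rate $n^{-1/2}$, which cannot be guaranteed without the regression equation
(Remark~\ref{free}).

The gain is larger when the new subject is measured more precisely. For every nonlinear
polynomial of one variable, the deconvolution rate $n^{-\lambda/2}$ improves to
$n^{-1/2+o(1)}$. For instance, if $x_0$ is the average of $J$ measurements made with the
original instrument, then $\lambda=1/J$. For $\Xi=\R$, the exact rate $n^{-1/2}$ is kept
for every $J$ in a quadratic model and for $J\le5$ in a cubic one. In a quartic model it
is lost already for $J=2$.

Our rates are pointwise in $x_0$, and we have not sought the smallest asymptotic
variance. The error covariances must be known or estimated at the rate $n^{-1/2}$, and
outside Section~\ref{explicit} the error in the response is Gaussian as well. The
boundary case $\lambda=\lambda_k$ is covered by Theorems~\ref{main}
and~\ref{changed}(c), but we have not reduced \eqref{crit} to a closed form there.

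\end{document}
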